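\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tn}[1]{\|#1\|_{\circ}}

\title{Steady-State Approximation Error of Heterogeneous\\ Mean-Field Models with Arbitrary Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ interacting finite-state agents that run at arbitrary positive speeds, which may depend on $M$. We assume that agent types are independent or fixed, that a transition moves boundedly many agents, and that each agent mixes on its own clock. Apart from the speed, the rates are bounded and smooth in a finite-dimensional parameter. We prove that under every adapted common signal, the long-run mean-square distance between the occupancy measure and the mean-field response to that signal is $O(1/M)$. The constant does not depend on the speeds, and the mean-field dynamics need not be stable. Consequently, a mean-field equation with $L^2$ gain $K$ has steady-state mean-square error $O(K^2/M)$. The gain is bounded over all speeds for smooth monotone models whose fixed point is unique and linearly stable, including heterogeneous SIS models with external infection. An example shows that uniform exponential stability cannot replace the gain condition.
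\end{abstract}

\section*{\normalsize The Role of Generative AI}
An AI system produced the results and the text of this paper.

\section{Introduction}

The equilibrium of a mean-field model is routinely used in place of the stationary distribution of a large Markov chain. For $M$ identical agents with exponentially stable mean-field dynamics, the mean-square error is $O(1/M)$ \cite{Yin16}, and so is the bias \cite{Gas17}. For heterogeneous agents, Allmeier and Gast \cite{AllGas22} proved $O(1/M)$ bounds over finite horizons. Ying obtained the steady-state mean-square bound in \cite{Yin26a}, and the bias and a second-order refinement in \cite{Yin26b}.

In effect, these steady-state results require a common time scale. The total jump rate must be $O(M)$, while the mean-field trajectory and its first two derivatives in the initial condition must relax in a time independent of $M$. Yet request rates in a cache and activity levels in an epidemic range over many orders of magnitude. Already for the SIS model with Zipf speeds, no choice of time unit meets these hypotheses (Section~\ref{sec:sis}). The multiscale analysis in \cite{AllGas23} treats a different situation, with one population and one fast finite environment. We depart from this work in two ways.

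\begin{itemize}
\item \textbf{One time scale versus arbitrarily many.} We put no condition on the speeds. All $M$ agents may live on different time scales, with ratios far larger than $e^M$. The fast agents then go through all their rare fluctuations while a slow agent waits for one jump, so no mean-field trajectory follows the system for a full relaxation time.

\item \textbf{Trajectories versus responses.} We compare the system with the mean-field response to the signal that the agents actually saw. This comparison needs no stability, and no continuity of the rates in the signal. Stability enters afterwards through one deterministic inequality, which involves no rate of convergence and no derivative of the flow.
\end{itemize}

\subsection{Main Result}

Let agent $m$ have generator $\lambda_mQ(Z(t);\theta_m)$, where $Z$ is a common adapted signal. Let $X$ be the occupancy measure and $\cF Z$ the mean-field response to $Z$. Assume independent or fixed types, bounded jumps, bounded rates $Q$ that are smooth in a finite-dimensional $\theta$, and uniform mixing of a single agent of speed one. Theorem~\ref{thm:track} gives
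\begin{equation}\label{eq:intro}
\limsup_{T\to\infty}\frac1T\int_0^T\E|X(t)-\cF Z(t)|^2\,dt\le\frac CM ,
\end{equation}
with $C$ independent of $M$, the speeds and the signal. Taking $Z=X$, every such interacting system solves its mean-field equation $x=\cF x$ up to a residual of mean square $O(1/M)$. This includes systems that oscillate or have several equilibria.

Suppose now that an equilibrium $x^*$ satisfies the gain inequality $\|z-x^*\|_2\le K\|z-\cF z\|_2$ for deterministic signals $z$. Theorem~\ref{thm:main} then gives
\[
\E|X(\infty)-x^*|^2\le\frac{CK^2}{M},
\]
for quenched and annealed models alike. If the rates are smooth in the signal, the bias is $O((1+K)^3/M)$. Theorem~\ref{thm:mono} bounds $K$ over all speeds for smooth monotone models with a unique, linearly stable fixed point. Theorem~\ref{thm:counter} shows that exponential stability cannot replace the gain inequality, and that \eqref{eq:intro} fails without the time average.

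The difficulty in \eqref{eq:intro} is to add up the time scales. Their fluctuations are correlated through $Z$, and the triangle inequality can lose a factor equal to their number, which may be $M$. We use two facts. Slow agents contribute little at high frequencies. Fast agents contribute little at low frequencies, but only after their contribution is multiplied by the current generator. Orthogonality twisted by a rough function in this way also governs the Cauchy integral on Lipschitz curves, and we borrow the adapted martingale method of Coifman, Jones and Semmes \cite{CJS89}.

Three other ideas are borrowed. Gains are the basic notion of input-output stability \cite{Zam66}. A controlled chain is written as a linear system with martingale noise in \cite{CBM18}, for small exogenous inputs. Fluctuations are measured in a dual Sobolev space in \cite{FerMel97}.

Our assumptions on single-agent mixing and smoothness in $\theta$ are not made in \cite{Yin26a}, so our result does not formally contain that one. We also do not compute the second-order terms of \cite{Yin26b}.

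\section{Models}

Vectors are rows, and $|\cdot|$ is the Euclidean norm of a vector or matrix. We write $\|\cdot\|_p$ for the norm of $L^p(\R)$, and $V_0\subset\R^n$ for the space of vectors whose entries sum to zero.

\subsection{Heterogeneous $M$-agent CTMC}

The agents have independent types $\xi_1,\dots,\xi_M$, not necessarily identically distributed. Let $\nu$ be the average of their laws. A type determines a speed $\lambda>0$, a parameter $\theta\in\Theta$ and a weight $h\in\R^{n\times d}$. We write $\lambda_m,\theta_m,h_m$ for those of agent $m$, and assume
\[
\sigma^2=\int|h|^2\,d\nu<\infty .
\]
Agent $m$ has state $W_m(t)\in\{e_1,\dots,e_n\}$, and the weighted occupancy is
\[
X(t)=\frac1M\sum_{m=1}^MW_m(t)h_m .
\]
The choice $h=I$ gives the usual occupancy measure.

Let $Q(z;\theta)$ be an $n\times n$ generator matrix, measurable in a signal value $z\in\cZ$. Fix a filtration in which the types are known at time zero, and a progressively measurable process $Z$ with values in $\cZ$. An adapted jump process $W$ is \emph{driven by $Z$} if, given the types, each
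\begin{equation}\label{eq:mart}
N_m(t)=W_m(t)-W_m(0)-\int_0^t\lambda_mW_m(s)Q(Z(s);\theta_m)\,ds
\end{equation}
is a martingale. Several agents may jump together.

In the \emph{closed system}, $\cZ\subset\R^d$ is a closed convex set containing the rows of every $h$, the signal is $Z=X$, and $W$ is a continuous-time Markov chain (CTMC) given the types. This is the drift structure of \cite{Yin26a}, with weights and explicit speeds. Given the types, $W(\infty)$ has any stationary distribution of this chain. Expectations include the types.

\subsection{Heterogeneous Mean-Field Models}

The \emph{mean-field response} to a measurable signal $z$, from initial probability vectors $w(0;\xi)$, is
\begin{equation}\label{eq:resp}
\dot w(t;\xi)=\lambda\,w(t;\xi)Q(z(t);\theta),\qquad x(t)=\int w(t;\xi)h\,d\nu .
\end{equation}
The \emph{mean-field system} is \eqref{eq:resp} with $z=x$. For deterministic types, $\nu$ is their empirical distribution and this is the \emph{quenched} system. For i.i.d.\ types it is the \emph{annealed} system.

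Under the mixing condition A3 below, $Q(z;\theta)$ has a unique stationary law $\pi(z;\theta)$. An \emph{equilibrium} is a fixed point $x^*$ of
\[
F(z)=\int\pi(z;\theta)h\,d\nu .
\]
This map does not involve the speeds. We put $Q^*=Q(x^*;\theta)$ and $w^*=\pi(x^*;\theta)$.

By A3 again, for a signal defined on all of $\R$, equation \eqref{eq:resp} has exactly one probability-valued solution $w^z$ on $\R$. We denote its output by $\cF z(t)=\int w^z(t;\xi)h\,d\nu$. A \emph{test signal} is a bounded measurable $z:\R\to\cZ$ that equals $x^*$ outside a bounded interval.

\section{Main Results}

\begin{assum}
There are constants $b,L,\gamma>0$ with the following properties.
\begin{itemize}
\item \textbf{A1 - Bounded jumps.} At most $b$ agents jump at the same time.
\item \textbf{A2 - Smoothness in the parameter.} The set $\Theta\subset\R^k$ is compact and convex with nonempty interior. Let $r$ be the least integer above $(k+1)/2$. For every $z$, the map $Q(z;\cdot)$ is $C^r$, and its derivatives of orders $0,\dots,r$ are bounded by $L$.
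\item \textbf{A3 - Mixing on the agent's own clock.} For every $\theta$ and every measurable signal, solutions of $\dot v=vQ(z(t);\theta)$ with $v(0)\in V_0$ satisfy $|v(t)|\le Le^{-\gamma t}|v(0)|$.
\end{itemize}
\end{assum}

Condition A3 concerns one agent in isolation and does not require weak interaction. By Doeblin's argument, it holds if some state can be reached from all others along a fixed set of transitions with rates bounded below.

Condition A2 covers rates $\sum_l\varphi_l(z)B_l$ with finitely many bounded functions $\varphi_l$ and bounded agent-specific matrices $B_l$ that respect such lower bounds. Indeed, the admissible tuples $\theta=(B_l)$ form a compact convex set, which we view in its affine hull.

Below, $C$ depends only on $n,\Theta,b,L,\gamma$, and also on $d$ wherever condition A5 of Theorem~\ref{thm:main} is assumed.

\subsection{Tracking Error}

\begin{theorem}[Tracking Error]\label{thm:track}
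Assume A1--A3. Let $W$ be driven by $Z$, and let $x$ be the mean-field response to $Z$. For all initial conditions and all $T>0$,
\[
\frac1T\int_0^T\E|X(t)-x(t)|^2dt\le\frac{C\sigma^2}{M}+C\varepsilon_T,
\qquad
\varepsilon_T=\int|h|^2\min\Big\{1,\frac1{\lambda T}\Big\}d\nu .
\]
The term $\varepsilon_T$ tends to zero as $T\to\infty$. It can be omitted if $W_m(0)=w(0;\xi)=e_1$ for all $m$ and $\xi$.
\end{theorem}

We first prove a Hilbert-space form of the adapted martingale inequality of \cite{CJS89}. For $i\ge0$, let $P_i$ replace a function on $[0,1]$ by its averages over the dyadic intervals of length $2^{-i}$. We call these the intervals of level $i$.

\begin{lemma}[Adapted square function]\label{lem:cjs}
Let $\mathcal H,\mathcal E$ be separable Hilbert spaces with a bilinear product $\mathcal H\times\mathcal E\to\mathcal H$ of norm at most $B$. Let $A:[0,1]\to\mathcal E$ be measurable with $\|A(t)\|\le B$, and put $A_i=P_iA$. Suppose that multiplication by each $A_i(t)$ has an inverse on $\mathcal H$ of norm at most $B$. Define
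\[
R_if=P_i(fA)A_i^{-1},\qquad f\in L^2([0,1];\mathcal H).
\]
Then $\|R_i\|\le B^3$ and $R_iP_i=P_i$. Moreover, with $C_B$ depending only on $B$,
\[
\int_0^1\|f\|^2\le C_B\Big(\int_0^1\|R_0f\|^2+\sum_{i\ge0}\int_0^1\|R_{i+1}f-R_if\|^2\Big).
\]
\end{lemma}

\begin{proof}
The first two claims are immediate, and they imply $R_if\to f$ in $L^2$. Put $g_i=R_{i+1}f-R_if$, so that
\[
f=R_0f+\sum_i(g_i-P_ig_i)+\sum_iP_ig_i .
\]
The terms of the first sum are orthogonal, so it suffices to bound the second sum.

Let $\alpha_i=\|A_{i+1}-A_i\|$. It is constant on intervals of level $i$, because $A_{i+1}-A_i$ takes opposite values on their two halves. The definition of $R_i$ gives $P_i(g_iA_{i+1})=0$. Hence $(P_ig_i)A_i=-P_i\big(g_i(A_{i+1}-A_i)\big)$, and $\|P_ig_i\|\le B^2\alpha_iP_i\|g_i\|$. For a scalar function $\phi\ge0$, it follows that
\begin{equation}\label{eq:dual}
\int\phi\sum_i\|P_ig_i\|\le B^2\Big(\sum_i\int\alpha_i^2(P_i\phi)^2\Big)^{1/2}\Big(\sum_i\int\|g_i\|^2\Big)^{1/2}.
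\end{equation}
Orthogonality of martingale differences gives $P_l\sum_{i\ge l}\alpha_i^2\le B^2$. Set $m_i=\max_{l\le i}(P_l\phi)^2$ and $m_{-1}=0$. By Doob's inequality,
\[
\sum_i\int\alpha_i^2m_i=\sum_l\int(m_l-m_{l-1})\,P_l\sum_{i\ge l}\alpha_i^2\le B^2\int\sup_lm_l\le4B^2\int\phi^2 .
\]
Insert this in \eqref{eq:dual} and take the supremum over $\phi$ of unit $L^2$ norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
\emph{Step 1: Reductions.} Multiplying all speeds by $T$, we may assume $T=1$. Let $U_\xi(s,t)$ be the propagator of the linear equation \eqref{eq:resp} with signal $Z$. By \eqref{eq:mart},
\[
W_m(t)=W_m(0)U_{\xi_m}(0,t)+\int_0^tdN_m(s)\,U_{\xi_m}(s,t).
\]
The integrand is not adapted, and the integral is a pathwise Stieltjes integral.

Let $\widetilde W_m$ be the same expression with $e_1$ in place of $W_m(0)$, and let $\widetilde w=e_1U_\xi(0,t)$. Replacing $W_m,w$ by $\widetilde W_m,\widetilde w$ changes $X(t)-x(t)$ by a term of mean square at most $C\int|h|^2e^{-2\gamma\lambda t}d\nu$, by A3 and Jensen's inequality. This accounts for $\varepsilon_T$. Treating the entries of $h$ one at a time, it remains to prove that every scalar weight $a(\xi)$ satisfies
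\begin{equation}\label{eq:goal}
\E\int_0^1\Big|\frac1M\sum_ma_m\widetilde W_m(t)-\int a\,\widetilde w(t;\xi)\,d\nu\Big|^2dt\le Cv,
\qquad v=\frac1M\int a^2d\nu .
\end{equation}
For $j\in\mathbb Z$, let $I_j$ be the class of types with $2^j\le\lambda<2^{j+1}$. Put $v_j=M^{-1}\int_{I_j}a^2d\nu$, so that $\sum_jv_j=v$. By Fatou's lemma we may assume that $a$ vanishes outside finitely many classes.

\medskip
\emph{Step 2: One Hilbert space for all classes.} Let $D=[1,2]\times\Theta$, and give a type in $I_j$ the position $p=(2^{-j}\lambda,\theta)\in D$. Let $H$ be the Sobolev space $H^r$ on the interior of $D$. Since $D$ is a convex body and $r>(k+1)/2$, the space $H$ embeds in $C(D)$ and satisfies $\|fg\|\le C\|f\|\|g\|$ \cite[Theorems 4.12 and 4.39]{AdaFou03}. Thus its dual $H'$ contains the point masses, with $\|\delta_p\|\le C$. The product $(\mu f)(g)=\mu(fg)$ satisfies $\|\mu f\|\le C\|\mu\|\|f\|$ for $\mu\in H'$ and $f\in H$.

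Let $\mathcal H$ consist of the vectors in $(H')^n$ whose entries sum to zero. Let $\mathcal E$ consist of the matrices in $H^{n\times n}$ with zero row sums. Define
\[
A(t)(\rho,\theta)=\rho\,Q(Z(t);\theta).
\]
By A2, $A(t)\in\mathcal E$ and $\|A(t)\|\le C$. Let $U_j(s,t)$ solve $\partial_tU_j=2^jU_jA(t)$ with $U_j(s,s)=I$. Its value at the position of $\xi\in I_j$ is $U_\xi(s,t)$. We claim that
\begin{equation}\label{eq:decay}
\|e_1U_j(0,t)\|\le C,\qquad \|YU_j(s,t)\|\le Ce^{-\gamma2^j(t-s)/2}\|Y\|\quad(Y\in\mathcal H).
\end{equation}
To see this, let $u=u_0U_j(s,t)$ for a constant vector $u_0$. For $0<|\alpha|\le r$, the derivative $\partial^\alpha u$ in $(\rho,\theta)$ starts at zero and solves the same equation with forcing
\[
2^j\sum_{\beta<\alpha}\binom\alpha\beta\,\partial^\beta u\,\partial^{\alpha-\beta}A\ \in V_0 .
\]
Put $\tau=2^j(t-s)$. Induction on $|\alpha|$ using A3 gives $|\partial^\alpha u|\le C$ if $u_0=e_1$. It gives $|\partial^\alpha u|\le C(1+\tau)^{|\alpha|}e^{-\gamma\tau}$ if $u_0=e_l-e_1$. Every $Y\in\mathcal H$ equals $\sum_lY_l(e_l-e_1)$, so \eqref{eq:decay} follows.

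Next let $\bar Q$ be the average of $Q(Z(\cdot);\theta)$ over an interval. Compress that piece of the signal to length $t/q$ and repeat it $q$ times. The resulting propagator is $(I+t\bar Q/q+O(q^{-2}))^q$, which tends to $e^{t\bar Q}$. By A3, $e^{t\bar Q}$ has norm at most $Le^{-\gamma t}$ on $V_0$. Hence $\bar Q$ has an inverse on $V_0$ of norm at most $L/\gamma$. By A2, the derivatives of this inverse in $\theta$ up to order $r$ are bounded by $C$.

Therefore $A_i^{-1}$ acts with norm at most $C$ on zero-sum vectors with entries in $H$ or in $H'$. In particular, Lemma~\ref{lem:cjs} applies to every sample path, with $B=C$.

\medskip
\emph{Step 3: A single class.} Define
\[
\mu_j=\frac1M\sum_{\xi_m\in I_j}a_m\delta_{p_m}-\int_{I_j}a\,\delta_p\,d\nu,
\qquad
\mathbf N_j(t)=\frac1M\sum_{\xi_m\in I_j}a_mN_m(t)\,\delta_{p_m},
\]
and
\[
Y_j(t)=\mu_je_1U_j(0,t)+\int_0^td\mathbf N_j(s)\,U_j(s,t).
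\]
The vector in \eqref{eq:goal} is $\sum_jY_j(t)$ evaluated on the constant function $1\in H$. Also,
\begin{equation}\label{eq:Y}
Y_j(t)-Y_j(s)=2^j\int_s^tY_jA+\mathbf N_j(t)-\mathbf N_j(s).
\end{equation}

Independence of the types gives $\E\|\mu_j\|^2\le Cv_j$. Given the types, $\mathbf N_j$ is an $\mathcal H$-valued martingale whose quadratic variation is the sum of its squared jumps. By A1, a squared jump is at most $CM^{-2}\sum a_m^2$, where the sum is over the agents of the class that move. Each such agent jumps with intensity at most $C2^j$. Doob's inequality gives
\begin{equation}\label{eq:N}
\E\sup_{s\le u\le t}\|\mathbf N_j(u)-\mathbf N_j(s)\|^2\le C2^j(t-s)v_j .
\end{equation}

Cut $(0,t]$ into intervals of length $2^{-j}$, numbered $l=0,1,\dots$ backwards from $t$. The last one may be shorter. On the $l$th interval $(s_0,s_1]$, integration by parts gives
\[
\int_{s_0}^{s_1}d\mathbf N_j(s)U_j(s,t)
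=\big(\mathbf N_j(s_1)-\mathbf N_j(s_0)\big)U_j(s_1,t)
+2^j\int_{s_0}^{s_1}\big(\mathbf N_j(s)-\mathbf N_j(s_0)\big)A(s)U_j(s,t)\,ds .
\]
By \eqref{eq:decay} and \eqref{eq:N}, its root mean square is at most $Ce^{-\gamma l/2}\sqrt{v_j}$. Summing over $l$ yields
\begin{equation}\label{eq:one}
\E\|Y_j(t)\|^2\le Cv_j .
\end{equation}

We also need the tail sums $S_i=\sum_{j>i}\mu_j$. Let $\epsilon_m$ be independent random signs. Symmetrization gives
\begin{equation}\label{eq:max}
\E\sup_{i\in\mathbb Z}\|S_i\|^2\le4\,\E\sup_i\Big\|\frac1M\sum_{\lambda_m\ge2^{i+1}}\epsilon_ma_m\delta_{p_m}\Big\|^2\le Cv .
\end{equation}
For the last step, condition on the types, order the agents by decreasing speed, and apply Doob's inequality to the partial sums.

\medskip
\emph{Step 4: Adding the classes.} Put $f_j=Y_j-\mu_je_1$ and $f=\sum_jf_j$. These functions take values in $\mathcal H$ and vanish at time zero. Write $\tn{g}^2=\E\int_0^1\|g\|^2dt$.

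Suppose first that $j\le i$. By \eqref{eq:Y}--\eqref{eq:one}, an increment of $Y_j$ over a time at most $2^{-i}$ has root mean square at most $C2^{(j-i)/2}\sqrt{v_j}$. Both $R_i$ and $R_{i+1}$ fix $P_if_j$, so
\begin{equation}\label{eq:slow}
\tn{R_{i+1}f_j-R_if_j}\le C\tn{f_j-P_if_j}\le C2^{(j-i)/2}\sqrt{v_j}.
\end{equation}
For $j\le0$, the same increment bound and $f_j(0)=0$ give $\tn{R_0f_j}\le C2^{j/2}\sqrt{v_j}$.

Suppose next that $j\ge i$. On an interval $(s,t]$ of level $i$, equation \eqref{eq:Y} reads
\[
P_i(Y_jA)=2^{i-j}\big(Y_j(t)-Y_j(s)-\mathbf N_j(t)+\mathbf N_j(s)\big).
\]
Its root mean square is at most $C2^{(i-j)/2}\sqrt{v_j}$. Define $\pi_i=e_1-(e_1A_i)A_i^{-1}\in H^n$, the stationary law of the averaged generator $A_i$. Then
\begin{equation}\label{eq:fast}
\tn{R_if_j-\mu_j(\pi_i-e_1)}=\tn{P_i(Y_jA)A_i^{-1}}\le C2^{(i-j)/2}\sqrt{v_j}.
\end{equation}
We have $\|\pi_i\|\le C$ and $\pi_iA_i=0$. Thus the zero-sum vector $\pi_{i+1}-\pi_i$ satisfies $(\pi_{i+1}-\pi_i)A_{i+1}=-\pi_i(A_{i+1}-A_i)$. On every sample path,
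\begin{equation}\label{eq:pi}
\sum_{i\ge0}\int_0^1\|\pi_{i+1}-\pi_i\|^2\le C\sum_{i\ge0}\int_0^1\|A_{i+1}-A_i\|^2\le C .
\end{equation}

Now sum over $j$. Use \eqref{eq:slow} for $j\le i$, and \eqref{eq:fast} at levels $i$ and $i+1$ for $j>i$. With $c_i=\sum_j2^{-|i-j|/2}\sqrt{v_j}$, we obtain
\[
\tn{R_{i+1}f-R_if-S_i(\pi_{i+1}-\pi_i)}\le Cc_i,
\qquad
\tn{R_0f-S_0(\pi_0-e_1)}\le Cc_0 .
\]
Young's convolution inequality gives $\sum_ic_i^2\le Cv$. By Lemma~\ref{lem:cjs}, \eqref{eq:pi} and \eqref{eq:max},
\[
\tn{f}^2\le C\sum_{i\ge0}c_i^2+C\,\E\sup_i\|S_i\|^2\le Cv .
\]
Finally, $\sum_jY_j=f+\sum_j\mu_je_1$, and the last term is controlled by \eqref{eq:max}. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Steady-State Error}

\begin{theorem}[Steady-State Approximation Error]\label{thm:main}
Consider the closed system under A1--A3. Let $x^*$ be an equilibrium with the following property.
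\begin{itemize}
\item \textbf{A4 - Finite gain.} Every test signal satisfies $\|z-x^*\|_2\le K\|z-\cF z\|_2$.
\end{itemize}
Then
\[
\E|X(\infty)-x^*|^2\le\frac{CK^2\sigma^2}{M}.
\]
Suppose that the next condition holds as well.
\begin{itemize}
\item \textbf{A5 - Smoothness in the signal.} We have $|h|\le L$. The set $\cZ$ has nonempty interior and diameter at most $L$. Each $Q(\cdot\,;\theta)$ is $C^2$, with first and second derivatives bounded by $L$.
\end{itemize}
Then
\[
|\E X(\infty)-x^*|\le\frac{C(1+K)^3}{M}.
\]
\end{theorem}

For i.i.d.\ types, A4 concerns the annealed model alone, and nothing is assumed about the realized populations. The order $1/M$ of the mean-square error is already attained by independent agents.

\begin{proof}
Start the chain in its stationary distribution. Let $z_T$ equal $X$ on $[0,T]$ and $x^*$ elsewhere. This is a test signal. For $t<0$ we have $\cF z_T=x^*$. On $[0,T]$, $\cF z_T$ is the response to $X$ from the initial condition $w^*$. For $t>T$, A2 and A3 give
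\[
|w^{z_T}(t;\xi)-w^*|\le C\min\{1,\lambda T\}\,e^{-\gamma\lambda(t-T)},
\]
so $T^{-1}\int_T^\infty|\cF z_T-x^*|^2\le C\varepsilon_T$. Apply A4 to each sample path, take expectations, and use Theorem~\ref{thm:track}:
\[
\E|X(\infty)-x^*|^2=\frac1T\E\|z_T-x^*\|_2^2\le CK^2\Big(\frac{\sigma^2}M+\varepsilon_T\Big).
\]
Letting $T\to\infty$ proves the first bound.

Now assume A5. Let $\kappa_\lambda(t)=\gamma\lambda e^{-\gamma\lambda t}\mathbf 1_{t>0}$, which is a probability density. For two signals, variation of constants and A3 give
\begin{equation}\label{eq:lip}
|w^z-w^{z'}|\le C\,\kappa_\lambda*|z-z'|,
\qquad\text{hence}\qquad
\|w^z-w^{z'}\|_p\le C\|z-z'\|_p .
\end{equation}
Let $\Gamma$ be the inverse of $-Q^*$ on $V_0$, and put $g_l=\partial_lQ^*\,\Gamma h$, where $\partial_l=\partial/\partial z_l$. Every probability vector $w$ satisfies
\[
w-w^*=w\big(Q(z;\theta)-Q^*\big)\Gamma-wQ(z;\theta)\Gamma .
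\]
Therefore
\begin{equation}\label{eq:taylor}
(w-w^*)h=\sum_l(z_l-x_l^*)\,wg_l-wQ(z;\theta)\Gamma h+O(|z-x^*|^2).
\end{equation}
Taking $w=\pi(z;\theta)$ in these two identities gives
\[
F(z)-x^*=(z-x^*)J+O(|z-x^*|^2),
\]
where the Jacobian $J$ has rows $J_l=\int w^*g_l\,d\nu$.

Next take $w=W_m(\infty)$ and $z=X(\infty)$ in \eqref{eq:taylor}. By stationarity, the middle term has mean zero given the types. Put $\zeta=X(\infty)-x^*$ and $G_l=M^{-1}\sum_mW_m(\infty)g_l(\xi_m)$. Averaging over $m$ gives
\[
\E\zeta=\sum_l\E[\zeta_lG_l]+O(\E|\zeta|^2).
\]
Apply Theorem~\ref{thm:track} with weight $g_l$, use \eqref{eq:lip} for the signals $z_T$ and $x^*$, and let $T\to\infty$. This yields $\E|G_l-J_l|^2\le C/M+C\E|\zeta|^2$. By the Cauchy--Schwarz inequality, the point $\bar z=\E X(\infty)\in\cZ$ satisfies
\[
|\bar z-F(\bar z)|\le|\E\zeta-(\E\zeta)J|+C|\E\zeta|^2\le\frac{C(1+K)^2}M .
\]
Finally, apply A4 to the test signal that equals $\bar z$ on $[0,T]$ and $x^*$ elsewhere, and let $T\to\infty$. The result is $|\bar z-x^*|\le K|\bar z-F(\bar z)|$, which proves the second bound.
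\end{proof}

\section{Applications}

\subsection{Verifying the gain condition}

In this subsection and the next we assume A1--A3 and A5. For a test signal we write $\zeta=z-x^*$ and $u=z-\cF z$. Let $\mathcal K(t)$ be the $d\times d$ matrix with rows
\[
\mathcal K_l(t)=\mathbf 1_{t>0}\int\lambda\,w^*\partial_lQ^*\,e^{\lambda tQ^*}h\,d\nu .
\]
This is the impulse response of the linearized model, and it is integrable by A3. Its Fourier transform $\chi(\omega)=\int e^{-\mathrm i\omega t}\mathcal K(t)\,dt$ satisfies $\chi(0)=J$.

\begin{lemma}[From linear to nonlinear gain]\label{lem:local}
Suppose that
\begin{itemize}
\item[(i)] $|(I-\chi(\omega))^{-1}|\le K_0$ for all real $\omega$;
\item[(ii)] for each $\epsilon>0$ there is $B_\epsilon$ such that, for every test signal, the set $\{t:|\zeta(t)|>\epsilon\}$ has measure at most $B_\epsilon\|u\|_2^2$.
\end{itemize}
Then A4 holds, with $K$ depending only on $C$, $K_0$ and the numbers $B_\epsilon$.
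\end{lemma}

\begin{proof}
We have
\[
w^z(t)-w^*=\int_{-\infty}^t\lambda\,w^z(s)\big(Q(z(s);\theta)-Q^*\big)e^{\lambda(t-s)Q^*}ds .
\]
Replacing $w^z(Q(z;\theta)-Q^*)$ by $\sum_l\zeta_lw^*\partial_lQ^*$ makes an error in $V_0$ of size at most $C|\zeta|(|\zeta|+|w^z-w^*|)$. By \eqref{eq:lip} with $p=4$ and Young's inequality,
\begin{equation}\label{eq:lin}
\|\cF z-x^*-\zeta*\mathcal K\|_2\le C\|\zeta\|_4^2 .
\end{equation}
Plancherel's theorem and (i) give $\|\zeta\|_2\le K_0(\|u\|_2+C\|\zeta\|_4^2)$. Condition (ii) gives $\|\zeta\|_4^2\le\epsilon\|\zeta\|_2+L^2\sqrt{B_\epsilon}\|u\|_2$. Choose $\epsilon=1/(2CK_0)$.
\end{proof}

As in \cite{Yin26b}, we call the mean-field system \emph{exponentially stable} with constants $c,\beta>0$ if all its solutions satisfy
\begin{equation}\label{eq:exp}
\|w(t)-w^*\|_{L^2(\nu)}\le ce^{-\beta t}\|w(0)-w^*\|_{L^2(\nu)} .
\end{equation}

\begin{lemma}[Gain from stability]\label{lem:stab}
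\leavevmode
\begin{itemize}
\item[(a)] If all speeds are at most one and \eqref{eq:exp} holds, then A4 holds with $K$ depending only on $C,c,\beta$.
\item[(b)] Fix $\nu$, with arbitrary speeds. Suppose that solutions of the mean-field system satisfy $x(t)\to x^*$ uniformly in the initial condition, at any rate. Suppose also that $I-\chi(\omega)$ is invertible for all real $\omega$. Then A4 holds with some finite $K$ depending on the model.
\end{itemize}
\end{lemma}

Under our standing assumptions, part (a) gives the $O(1/M)$ bounds without the robustness conditions of \cite{Yin26a,Yin26b}. Part (b) gives them for i.i.d.\ types with no moment condition on $\lambda$ or $1/\lambda$.

\begin{proof}
(a) This is a standard perturbation argument; compare \cite[Chapter 5]{Kha02}. The mean-field vector field is Lipschitz in $L^2(\nu)$, and $w^z$ solves the mean-field system up to an error of norm at most $C|u|$. Let $\eta(t)=\|w^z(t)-w^*\|_{L^2(\nu)}$, which is square integrable by \eqref{eq:lip}. Choose $\tau>0$ with $ce^{-\beta\tau}\le1/2$. Gronwall's inequality gives
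\[
\eta(t+\tau)\le\tfrac12\eta(t)+Ce^{C\tau}\int_t^{t+\tau}|u| .
\]
Hence $\|\eta\|_2\le2C\tau e^{C\tau}\|u\|_2$. Since $|\zeta|\le|u|+L\eta$, A4 follows.

(b) The function $\chi$ is continuous and vanishes at infinity, so (i) holds. For (ii), fix $\epsilon$. We claim that for some $\tau>0$, all signals and all $t$,
\[
\int_{t-\tau}^t|z-\cF z|^2\le\frac1\tau\quad\Longrightarrow\quad|\cF z(t)-x^*|\le\frac\epsilon2 .
\]
Otherwise there are signals $z_q$ with $\int_{-q}^0|z_q-\cF z_q|^2\le1/q$ and $|\cF z_q(0)-x^*|>\epsilon/2$. The functions $\cF z_q$ share the modulus of continuity $C\int\min\{1,\lambda|t-s|\}\,d\nu$. Along a subsequence they converge locally uniformly to a signal $z$, and then $z_q\to z$ locally in $L^2$ on $(-\infty,0]$.

By \eqref{eq:lip} and dominated convergence, $z=\cF z$ on $(-\infty,0]$. So $z(0)$ is the output of mean-field solutions started arbitrarily far in the past. This forces $z(0)=x^*$, a contradiction. The claim and Chebyshev's inequality give (ii) with $B_\epsilon=4\epsilon^{-2}+\tau^2$.
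\end{proof}

\subsection{Monotone Models}

Let $\cZ$ be a box $[z^-,z^+]$, ordered coordinatewise. Call the model \emph{monotone} if $z(\cdot)\le z'(\cdot)$ implies $w^z(t;\xi)h\le w^{z'}(t;\xi)h$ for all $t$ and $\xi$. Rescaling time shows that this property does not depend on the speeds. Call $x^*$ a \emph{linearly stable} fixed point of $F$ if $J$ has spectral radius less than one.

\begin{theorem}[Uniformity over all speeds]\label{thm:mono}
Consider a monotone closed system satisfying A1--A3 and A5. Suppose that $F$ has a unique fixed point $x^*$ and that it is linearly stable. Then
\[
\E|X(\infty)-x^*|^2+|\E X(\infty)-x^*|\le\frac{C_F}M ,
\]
where $C_F$ depends only on $C$ and $F$. In particular, it is the same for all speeds.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:local} with constants depending only on $C$ and $F$.

Take $z=x^*+s\phi\,e_l$, where $\phi\ge0$ is bounded with compact support, and $s$ is small with a sign that keeps $z$ in the box. Monotonicity gives $(\cF z-x^*)/s\ge0$. Letting $s\to0$ in \eqref{eq:lin} shows that $\phi*\mathcal K_l\ge0$. So the entries of $\mathcal K$ are nonnegative, and those of $\chi(\omega)$ are bounded in modulus by those of $J$. The Neumann series gives (i) with $K_0=|(I-J)^{-1}|$.

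The map $F$ is continuous and order preserving, and it maps the box into itself. Its iterates $F^q(z^\pm)$ therefore converge monotonically to fixed points, hence to $x^*$. Let $\mathcal B_q=[F^q(z^-),F^q(z^+)]$. Comparison with constant signals shows that $\cF$ maps signals in $\mathcal B_q$ to signals in $\mathcal B_{q+1}$.

Given a test signal $z$, let $z'(t)$ be the point of $\mathcal B_q$ nearest to $z(t)$. By \eqref{eq:lip},
\[
\|\operatorname{dist}(z,\mathcal B_{q+1})\|_2\le\|u\|_2+\|\cF z-\cF z'\|_2\le\|u\|_2+C\|\operatorname{dist}(z,\mathcal B_q)\|_2 .
\]
Since $\mathcal B_0=\cZ$, we get $\|\operatorname{dist}(z,\mathcal B_q)\|_2\le(1+C)^q\|u\|_2$. Choose $q$ so that $\mathcal B_q$ has diameter at most $\epsilon/2$. Chebyshev's inequality gives (ii), and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{A Heterogeneous SIS Model}\label{sec:sis}

Let agent $m$ recover at rate $\lambda_m$ and become infected at rate $\lambda_m(\alpha+\theta_mX)$. Here $X$ is the infected fraction, $\alpha>0$, and the $\theta_m$ are i.i.d.\ in a bounded interval $[0,\bar\theta]$. The speeds are arbitrary, provided the pairs $(\lambda_m,\theta_m)$ are independent across agents. The example in \cite{Yin26a} has $\lambda_m=1$ and $\theta_m$ uniform on $[0,1]$.

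Conditions A1--A3 and A5 hold with $\cZ=[0,1]$, and scalar comparison shows that the model is monotone. The map
\[
F(z)=\int\frac{\alpha+\theta z}{1+\alpha+\theta z}\,d\nu
\]
is concave, with $F(0)>0$ and $F(1)<1$. So it has a unique fixed point, and $0\le F'(x^*)\le1-F(0)/x^*<1$. By Theorem~\ref{thm:mono}, the mean-square error and the bias are $O(1/M)$, uniformly over all speeds.

For comparison, take Zipf speeds $\lambda_m=s_M/m$ in any time unit $s_M>0$. In the all-infected state, the jump rate per agent is at least $s_M\log M/M$. Now start the quenched mean-field system with everyone susceptible. Every infection probability stays below its equilibrium value. Those of the agents $m\ge M/2$ stay below half of that value for a time of order $M/s_M$. Thus the integrated squared distance of the occupancy from its quenched equilibrium is at least of order $M/s_M$. The product of these two quantities grows at least like $\log M$, whereas \cite{Yin26a} requires both to be bounded.

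\section{Two Counterexamples}

\begin{theorem}\label{thm:counter}
\leavevmode
\begin{itemize}
\item[(a)] For all large even $M$, there is a closed system with two speeds such that $\E|X(\infty)-x^*|^2\ge1/3200$, although A1--A3, A5 and \eqref{eq:exp} hold with absolute constants.
\item[(b)] For every $M$, there is a driven system such that $\E|X(1)-x(1)|^2\ge1/400$, although A1--A3 hold with absolute constants, $|h|=1$, and $W_m(0)=w(0;\xi)=e_1$.
\end{itemize}
\end{theorem}

Part (a) confirms, for widely separated speeds, the view in \cite{Yin26a} that heterogeneous systems need more than stability. Its mechanism is the noise-induced escape known in excitable systems \cite{Fre01,MVE05}.

\begin{proof}
(a) Take two groups of $N=M/2$ agents with states $0$ and $1$. Let $X=(x,y)$ be the fractions of the two groups in state $1$. An agent of the first group redraws its state as Bernoulli$(\varphi(x,y))$ at rate $\Lambda\ge1$. An agent of the second group redraws it as Bernoulli$(\psi(x))$ at rate one. Choose smooth functions with values in $[1/8,7/8]$ such that
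\[
\varphi=\begin{cases}1/8&\text{if }x\le1/4\text{ or }y\ge1/2,\\ 7/8&\text{if }x\ge3/10\text{ and }y\le1/4,\end{cases}
\qquad
\psi=\begin{cases}1/8&\text{if }x\le3/16,\\ 7/8&\text{if }x\ge1/4.\end{cases}
\]
Writing the success probability as $(1-\theta)\varphi+\theta\psi$ with $\theta\in[0,1]$ verifies A1--A3 and A5.

The mean-field fractions obey $\dot x=\Lambda(\varphi-x)$ and $\dot y=\psi-y$, with equilibrium $x^*=(1/8,1/8)$. The regions $\{x\le1/4\}$ and $\{x\le3/16\}$ are forward invariant. If $x(t)>1/4$ at a time $t\ge1$, then $y(t)\ge\frac78(1-e^{-1})>\frac12$. So $\varphi=1/8$ from time one onwards, and $x(4)\le1/8+e^{-3}<3/16$.

Once $x\le3/16$, every agent relaxes to equilibrium at rate at least one. An initial condition with $x>3/16$ is at $L^2(\nu)$ distance at least $1/32$ from equilibrium. These facts give \eqref{eq:exp} with $\beta=1$ and an absolute $c$.

Now fix $N\ge10$ and let $\Lambda\to\infty$. Dividing the balance equations by $\Lambda$ shows that every limit of the stationary laws is stationary for the fast dynamics. Under such a limit, given $y$, the count $Nx$ has the birth-death law $q$ with
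\[
\frac{q(i+1)}{q(i)}=\frac{N-i}{i+1}\cdot\frac{\varphi(i/N,y)}{1-\varphi((i+1)/N,y)} .
\]
Let $y\le1/4$. This ratio is at least $1/4$ for $i<3N/10$, and at least $7$ for $3N/10\le i\le N/2-1$. Comparing with $q(\lfloor N/2\rfloor)\le1$, we get $q(i)\le196\,(4/7)^{N/5}$ whenever $|i/N-1/8|\le1/40$. So for large $N$, and then large $\Lambda$, the event $|X(\infty)-x^*|>1/40$ has probability at least $1/2$.

(b) Take two states and $\cZ=\{1,2\}$. Agent $m$ redraws its state uniformly at rate $\Lambda^mZ(t)$, and $X$ is the fraction in state $e_1$. Put $t_m=1-\Lambda^{-m}$. For $1\le m\le M$, set $Z=1$ on $[t_m,t_{m+1})$ if $W_m(t_m)=e_1$, and $Z=2$ there otherwise. Set $Z=1$ at all other times.

Let $\Lambda\to\infty$. Then $x(1)\to1/2$. The state $W_m(t_m)$ becomes uniform, because the signal on $[t_{m-1},t_m)$ is fixed at time $t_{m-1}$ and $\Lambda^m(t_m-t_{m-1})\to\infty$. Moreover $\Lambda^m(t_{m+1}-t_m)\to1$ and $\Lambda^m(1-t_{m+1})\to0$. Hence
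\[
\E[X(1)-x(1)]\to\frac{e^{-1}-e^{-2}}4>\frac1{20},
\]
and Jensen's inequality finishes the proof.
\end{proof}

\section{Conclusion}

Under A1--A3, a heterogeneous population follows its mean-field response with long-run mean-square error $O(1/M)$, however many time scales it contains. Bounding the steady-state error thus reduces to bounding a deterministic gain. For smooth monotone models with a unique, linearly stable fixed point, this gain is bounded independently of the speeds. Each agent here has one time scale of its own. Agents whose internal transitions occur on widely separated scales are not covered with uniform constants.

\end{document}
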